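# Stochastic Polyak Methods with Wrong Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Polyak method receives with each loss a *target*, which should be the value of that loss at the solution. We ask what any method can gain from targets when $C$ out of $T$ are wrong by arbitrary amounts. For convex Lipschitz losses in dimension $d$, we prove the regret lower bound
$$\Omega\big(\min\{\sqrt T,\ \sqrt d+\sqrt{C\log d}\}\big).$$
Thus, once a fraction of order $1/\log d$ of the targets is wrong, no method has a better worst-case rate than gradient descent without targets. The same number of *missing* targets costs only $\sqrt C$. The lower bound is tight up to a factor $\sqrt{\log(2\min\{d,T/C\})}$. In particular, regret $O(\sqrt d+\sqrt C\log d)$ is attainable for every horizon. To our knowledge, the best previous horizon-free bound, for the case where interpolation fails on $C$ rounds, has $d^{1/4}$ in place of $\log d$. We also find the minimax rate, up to constants, when target errors are measured in $\ell_q$ with $0<q<2$.

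## 1 Introduction

We start from the finite sum problem
$$w^*\in\operatorname*{argmin}_{w\in\mathbb R^d} f(w):=\frac1n\sum_{i=1}^n f_i(w).\tag{1}$$
Throughout, each loss is convex and $1$-Lipschitz, and $\|w^*\|\le1$. Other constants follow by rescaling. We write $\nabla f_i$ for a subgradient.

Gower, Defazio and Rabbat [GDR21] approach (1) through the equations $f_i(w)=\alpha_i$, where $\alpha_i=f_i(w^*)$. Projecting onto the linearization of one equation, with a relaxation $\gamma$, gives their stochastic Polyak (SP) method
$$w^{t+1}=w^t-\gamma\,\frac{f_i(w^t)-\alpha_i}{\|\nabla f_i(w^t)\|^2}\,\nabla f_i(w^t).\tag{2}$$
We call $\alpha_i$ a *target*. If the model interpolates the data, all targets are zero. Otherwise they must be learned, as in the TAPS and MOTAPS methods of [GDR21], or guessed. The experiments on SP in [GDR21] guess zero, and [Gow+25] uses the losses of a teacher model.

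With correct targets, the positive-part variant of (2) has error $1/\sqrt T$ after $T$ steps [GGS23]. Tuned stochastic gradient descent (SGD) has the same rate without targets. However, a correct target also tells us when a subgradient separates the iterate from $w^*$. Recent cutting-plane methods turn this information into an error of order $\sqrt d/T$ [Gup+26].

So targets leave much room for improving on SP. We determine how much of that room remains when some targets are wrong and the method does not know which ones.

### 1.1 Contributions

**A lower bound for every method.** We construct a sequence of $T$ losses on which only a fraction $O(1/\log d)$ of the targets is wrong, yet every method has regret $\Omega(\sqrt T)$. The construction is a random tournament on a tree of coordinates (Theorem 3.3).

**A nearly matching method.** We give a method with regret $O(\sqrt d+\sqrt C\log d)$, and a sharper bound when $C$ is close to $T$ (Theorem 2.1). It uses one loss value and one subgradient per round. It is not computationally efficient, and its role is to show that the lower bound is nearly exact.

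**Missing and inexact targets.** The same analysis gives matching upper and lower bounds when targets are missing (Theorem 5.3) and when their errors are bounded in $\ell_q$ (Theorem 5.4).

### 1.2 Related Work

Stochastic Polyak stepsizes were developed in [BZK20; Loi+21]. The targets $f_i(w^*)$ were introduced in [GDR21] and studied further in [GGS23; Gow+25]. Particular Polyak rules can fail to converge when their targets are too low [OLL22; OD25]. Our lower bound applies to all methods.

Correct targets lead to a cutting-plane game, which is related to nested convex body chasing [Bub+20]. For this game and its inverse optimization counterpart, the regret was reduced from $O(d\log T)$ [Gol+21] to $O(d)$ [Cai+26], and then to the optimal $O(\sqrt d)$ [Sak26a; Gup+26].

The closest result is Sakaue's small-loss bound [Sak26b]. On the unit ball it gives regret $O(\sqrt d+d^{1/4}\sqrt L)$ for nonnegative losses, where $L$ is the total loss of the comparator. For bounded losses that vanish at $w^*$ on all but $C$ rounds, this is $O(\sqrt d+d^{1/4}\sqrt C)$. Although $d^{1/4}$ is optimal in terms of $L$, we show that a logarithm suffices in terms of $C$.

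A term $\sqrt{C\log d}$ is familiar from prediction with expert advice [Ces+97]. That construction would test each of $d$ coordinates $C$ times, which takes $Cd$ rounds. Ours takes only $O(C\log d)$ rounds.

Our upper bound borrows from [Sak26a] the exponential features at many scales and the operator that exchanges their degrees one and two. Entropies of kernel covariance operators appear in [Bac23], and our entropy calculation is the standard one for Gaussian quantum channels [HW01]. The new steps are to couple all scales through one distribution, to center the operators at the target, and to choose a weight and a noise level for each scale.

## 2 Wrong Targets

### 2.1 The online viewpoint

In round $t=1,\dots,T$, a method chooses $w^t\in\mathbb R^d$. It then receives a convex $1$-Lipschitz loss $f_t$ and a target $\alpha_t$. Let $w^*$ be a minimizer of $\sum_t f_t$ with $\|w^*\|\le 1$. The target is *wrong* if $\alpha_t\ne f_t(w^*)$. The regret is
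$$\mathrm{Reg}_T:=\sum_{t=1}^T\big(f_t(w^t)-f_t(w^*)\big).$$

Let $R(T,d,C)$ be the minimax expected regret over instances with at most $C$ wrong targets. Methods know $T$, $d$ and $C$, and may be randomized, with integrable iterates. Our lower bounds let the method see the whole function $f_t$, and they use sequences drawn before play begins. Our upper bounds hold for every sequence and every comparator in the unit ball.

We write $\lesssim$ for inequality up to a universal constant, and we set $\ell:=\log(2d)$.

**Theorem 2.1 (Wrong targets).** For all $d\ge1$ and $1\le C\le T$,
$$\min\big\{\sqrt T,\ \sqrt d+\sqrt{C\ell}\big\}\ \lesssim\ R(T,d,C)\ \lesssim\ \min\Big\{\sqrt T,\ \sqrt d+\sqrt{C\ell\,\log\big(2\min\{d,T/C\}\big)}\Big\}.$$

We prove the lower bound in Section 3 and the upper bound in Section 5.2.

The theorem locates the point at which targets stop helping. Suppose that $C=pT$, and that $d$ and $T/d$ tend to infinity. Regret $o(\sqrt T)$ is possible if $p=o(1/(\log d\,\log\log d))$, and impossible if $p\gtrsim1/\log d$.

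The two bounds agree up to constants when $C\lesssim d/\ell^2$ or $C\gtrsim T/\ell$. In between, we leave a gap of at most $\sqrt{\log(2\min\{d,T/C\})}$.

### 2.2 Where SP and TAPS stand

The projection methods of [GDR21] miss the possible gain even when every target is correct.

**Example 2.2.** Let $d=n=2$, $\epsilon=1/(2\sqrt T)$ and
$$f_{1,2}(w)=\big|\epsilon(w_1-1)\pm\sqrt{1-\epsilon^2}\,w_2\big|.$$
Both losses vanish at $w^*=(1,0)$. Run SP with zero targets, or TAPS with total target zero. Start all variables at zero, and use any $\gamma\in(0,1]$ and any order. Then $f(w^t)\ge1/(4\sqrt T)$ throughout the first $T$ steps.

*Proof.* Every linearization of $f_i$ vanishes at $w^*$. A data step is therefore a relaxed projection onto a hyperplane containing $(w,\alpha)=(w^*,0)$. It lowers $\|w-w^*\|^2+\|\alpha\|^2$ by at least $\|w^{t+1}-w^t\|^2$. The averaging step of TAPS does not increase this quantity. Hence $\sum_t\|w^{t+1}-w^t\|^2\le1$.

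Each step changes $w_1$ by $\epsilon\|w^{t+1}-w^t\|$ in absolute value, so $|w_1^t|\le\epsilon\sqrt T=1/2$. Finally, $f(w)\ge\epsilon|w_1-1|$. ∎

## 3 The Lower Bound

All targets in this section are zero. We pad short sequences with zero losses. A sum $S$ of $N$ independent uniform signs has $\mathbb E S^2=N$ and $\mathbb E S^4\le3N^2$, so Hölder's inequality gives
$$\mathbb E|S|\ge\sqrt{N/3}.\tag{3}$$

### 3.1 Independent coordinates

We first record a standard construction.

**Lemma 3.1 (Coordinates).** Let $1\le d'\le d$ and $N\ge1$. There is a random instance with $d'N$ rounds on which every method has expected regret at least $\sqrt{d'N/3}$. Every target error is at most $2/\sqrt{d'}$. If $N=1$, no target is wrong.

*Proof.* For each $j\le d'$, present $N$ losses $|w_j-z_t/\sqrt{d'}|$ with independent uniform signs $z_t$. Let $S_j$ be the sum of these signs. Any method loses at least $1/\sqrt{d'}$ per round in expectation.

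The unit vector with $w_j^*=\operatorname{sign}(S_j)/\sqrt{d'}$ for $j\le d'$, where $\operatorname{sign}(0)=1$, minimizes the total loss. It loses $(N-|S_j|)/\sqrt{d'}$ on coordinate $j$. Now apply (3). ∎

Taking $N=1$, and then $d'=1$, gives
$$R(T,d,C)\gtrsim\sqrt{\min\{d,T\}}+\sqrt C.\tag{4}$$

### 3.2 A tournament on a tree

To go beyond (4), we use $J$ stages that share the wrong targets equally. If the stages acted on orthogonal parts of $w^*$, each part would have norm $1/\sqrt J$ and the total regret would still be of order $\sqrt C$. We arrange for every stage to use a constant fraction of the norm of $w^*$. Each stage then contributes order $\sqrt{C/J}$, for a total of order $\sqrt{CJ}$.

Let $J\ge1$, let $m=4J$, and let $N$ be a positive multiple of $16^{J-1}$. Take a complete $16$-ary tree with leaves at level $0$ and root at level $J$. Each leaf owns $m$ coordinates of $\mathbb R^{m16^J}$, and each internal node owns the coordinates of its children.

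Every node will hold a list $y_1,\dots,y_m$ of unit vectors supported on its coordinates. A leaf holds its standard basis vectors. We process the levels $j=1,\dots,J$ in order, and do the following at each node of level $j$.

1. **Candidates.** For $r=1,\dots,2m$, let
$$Y_r=\frac14\sum_{\text{children }c}y^c_{I(r,c)}.$$
Here $y^c$ is the list of child $c$, and the indices $I(r,c)$ are independent and uniform in $\{1,\dots,m\}$. Each $Y_r$ is a unit vector.
2. **Directions.** Let $\Pi_r$ be the orthogonal projection onto the span of the candidates $Y_{r'}$ with $r'\ne r$. Set $g_r=Y_r-\Pi_rY_r$. Then
$$\|g_r\|\le1,\qquad\langle g_r,Y_r\rangle=\|g_r\|^2,\qquad\langle g_r,Y_{r'}\rangle=0\quad(r'\ne r).\tag{5}$$
3. **Losses.** For each $r$, present $N_j:=N/16^{J-j}$ losses $f_t(w)=-z_t\langle g_r,w\rangle$ with fresh uniform signs $z_t$. Let $S_r$ be the sum of these signs.
4. **Survivors.** For $i=1,\dots,m$, set $y_i=Y_{2i-1}$ if $S_{2i-1}\ge S_{2i}$, and $y_i=Y_{2i}$ otherwise.

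This takes $T_0=2mJN=8J^2N$ rounds. Let $w^*$ be the first survivor at the root, and append $T_0$ rounds with loss $\|w-w^*\|$. The linear losses sum to a $T_0$-Lipschitz function, so $w^*$ minimizes the total loss over $\mathbb R^d$.

The key property is that the directions do not shrink as we climb the tree.

**Lemma 3.2 (Separation).** At every internal node, $\mathbb E\|g_r\|^2$ is the same for all $r$ and is at least $1/4$.

*Proof.* The first claim holds because the candidates are exchangeable.

For a node at level $j$, let $O_j=\langle y_I,y_{I'}\rangle$, where $I,I'$ are fresh independent uniform indices. All list vectors have nonnegative entries, so $O_j\in[0,1]$. Let $a_j$ and $V_j$ be the mean and variance of $O_j$ over all the randomness. At the leaves, $a_0=1/m$ and $V_0\le1/m$.

At level $j\ge1$, the overlap $X=\langle Y_1,Y_2\rangle$ is the average of $16$ independent copies of $O_{j-1}$. Hence $\mathbb EX=a_{j-1}$ and $\operatorname{Var}X=V_{j-1}/16$. The survivors are selected by signs that are independent of the candidates. So $O_j=1$ when $I=I'$, and otherwise $O_j$ has the law of $X$. Therefore
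$$a_j\le a_{j-1}+\frac1m,\qquad V_j\le\mathbb E(O_j-a_{j-1})^2\le\frac1m+\frac{V_{j-1}}{16}.$$
By induction, $a_{j-1}\le j/m\le1/4$ and $V_{j-1}\le2/m$ for $j\le J$.

Now condition on the lists of the children. The candidates are then i.i.d., with some mean $\mu$ and covariance $\Sigma$. The overlap $X$ has conditional mean $\|\mu\|^2$ and conditional variance $2\mu^\top\Sigma\mu+\operatorname{tr}(\Sigma^2)$. Thus
$$\mathbb E\|\mu\|^2\le\frac14,\qquad\mathbb E\operatorname{tr}(\Sigma^2)\le\operatorname{Var}X\le\frac1{8m}.$$
The projection $\Pi_r$ has rank at most $2m$ and is conditionally independent of $Y_r$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\|\Pi_rY_r\|^2=\mathbb E\big[\|\Pi_r\mu\|^2+\operatorname{tr}(\Pi_r\Sigma)\big]\le\frac14+\sqrt{2m\,\mathbb E\operatorname{tr}(\Sigma^2)}\le\frac34.$$
Since $\|g_r\|^2=1-\|\Pi_rY_r\|^2$, the lemma follows. ∎

**Theorem 3.3 (Tournament).** The instance above has dimension $4J\,16^J$ and $T=16J^2N$ rounds. At most $JN=T/(16J)$ targets are wrong, and every method satisfies
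$$\mathbb E\,\mathrm{Reg}_T\ge\frac{J\sqrt N}{10}=\frac{\sqrt T}{40}.$$

*Proof.* In a linear round, $z_t$ is independent of $w^t$ and $g_r$, so the method has expected loss zero. In an appended round, the method has nonnegative loss and $w^*$ has loss zero.

Fix a node at level $j\ge1$. The restriction of $w^*$ to its coordinates is $4^{j-J}y_i$ for some index $i$. This index is determined by the indices and signs drawn at higher levels. It is therefore independent of everything drawn at levels up to $j$.

Let $r\in\{2i-1,2i\}$ be the winner of the $i$th pair. By (5), only the $N_j$ rounds with index $r$ can have a wrong target at this node. The total loss of $w^*$ at the node is
$$-4^{j-J}\,\|g_r\|^2\max\{S_{2i-1},S_{2i}\}.$$
The signs at the node are independent of its directions. By (3),
$$\mathbb E\max\{S_1,S_2\}=\tfrac12\mathbb E|S_1-S_2|\ge\sqrt{N_j/6}.$$
By Lemma 3.2, the expected loss of $w^*$ at the node is at most $-\frac14\,4^{j-J}\sqrt{N_j/6}$.

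Level $j$ has $16^{J-j}$ nodes. It thus contains at most $N$ wrong targets and contributes at least $\sqrt N/(4\sqrt6)\ge\sqrt N/10$ to the expected regret. Summing over the $J$ levels finishes the proof. ∎

*Proof of the lower bound in Theorem 2.1.* Let $Q=\min\{T/C,\ell\}$. In view of (4), it remains to show $R\gtrsim\sqrt{CQ}$. This follows from (4) if $Q<16$. It also follows if $C\le\sqrt d$, since then $CQ\le\min\{T,\sqrt d\,\ell\}\lesssim\min\{T,d\}$.

Otherwise, set $J=\lfloor Q/16\rfloor\ge1$. Then $2d\ge e^{16J}$, so
$$4J\,16^J\le64^J\le\sqrt d\le\min\{d,C\}.$$
Let $N$ be the largest multiple of $16^{J-1}$ that is at most $C/J$. Then $N\ge C/(2J)$ and $16J^2N\le QC\le T$. Theorem 3.3 gives $R\ge\sqrt{JC/2}/10\ge\sqrt{CQ}/80$. ∎

## 4 A Multiscale Targeted Method

The auxiliary objectives of [GDR21] penalize the squared residual $(f_i(w)-\alpha_i)^2$. To tolerate wrong targets, we use a penalty that rises steeply near zero and then flattens. Such a penalty is not convex, so we work with distributions over parameters and play their mean.

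Fix a finite $1/T$-net $U$ contained in the unit ball. For a distribution $\rho$ on $U$, let $\bar w(\rho)$ be its mean. The method follows the regularized leader, with a concave regularizer $\Psi$ and penalties $P_t:\mathbb R\to\mathbb R$.

> **Algorithm 1: Multiscale targeted method**
>
> **Initialize:** $F_1=-\Psi$.
>
> **For** $t=1,\dots,T$:
> 1. Choose $\rho_t$ with $F_t(\rho_t)\le\inf F_t+1/T$, and play $w^t=\bar w(\rho_t)$.
> 2. Let $\delta_t$ be $f_t(w^t)-\alpha_t$ clipped to $[-2,2]$.
> 3. Form the linearized residual $h_t(w)=\delta_t+\langle\nabla f_t(w^t),w-w^t\rangle$.
> 4. Set $F_{t+1}(\rho)=F_t(\rho)+\mathbb E_\rho[h_t+P_t(h_t)]$.

The analysis needs one relation between the regularizer and the penalty. Write
$$\Delta_\Psi(\rho,\rho'):=2\Psi\big(\tfrac{\rho+\rho'}2\big)-\Psi(\rho)-\Psi(\rho').$$

**Definition 4.1.** The pair $(\Psi,P)$ is *stable* if, for all distributions $\rho,\rho'$ on $U$ and all affine $h$ with $\|\nabla h\|\le1$,
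$$\mathbb E_\rho h-\mathbb E_{\rho'}h\le\mathbb E_{\rho'}P(h)+\Delta_\Psi(\rho,\rho').\tag{6}$$

### 4.1 The entropy viewpoint

Let $k=d+1$ and identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$. Let $\mathcal H$ be the Hilbert space of square-summable complex sequences indexed by $\beta\in\mathbb N_0^k$. For $a\in\mathbb C^k$, define the unit vector $\varphi(a)\in\mathcal H$ by
$$\varphi(a)_\beta=e^{-\|a\|^2/2}\,\frac{a^\beta}{\sqrt{\beta!}}.$$

For each scale $s>0$, choose a weight $\kappa(s)\ge0$ and a noise level $\nu(s)\in[0,1/4]$, both continuous in $s$. Let $Z$ be a standard complex Gaussian vector, so that $\mathbb E|Z_j|^2=1$. Define
$$\omega_s(u)=\mathbb E\big[\varphi(a)\varphi(a)^*\big],\qquad a=\sqrt{1+\nu(s)}\,\frac us+\sqrt{\nu(s)}\,Z.$$
Then $M_s(\rho):=\sum_u\rho(u)\omega_s(u)$ is a positive operator of trace one.

Write $H(M)=-\operatorname{tr}(M\log M)$. Let $\eta(x)=(1+x)\log(1+x)-x\log x$, which is the entropy of the geometric distribution on $\mathbb N_0$ with mean $x$. Our regularizer is
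$$\Psi(\rho)=200\int_0^\infty(1+\kappa(s))\,\Psi_s(\rho)\,ds,\qquad\Psi_s(\rho)=H(M_s(\rho))-k\,\eta(\nu(s)).\tag{7}$$

The next two lemmas are proved in Appendix B.

**Lemma 4.2 (Range).** Each $\Psi_s$ is concave, and
$$0\le\Psi_s\le I(s):=\min\Big\{k\,\eta\Big(\frac2{ks^2}\Big),\ \frac2{s^2}\log\Big(1+\frac1{\nu(s)}\Big)\Big\},$$
where the second entry is infinite if $\nu(s)=0$. Hence $0\le\Psi\le A:=200\int_0^\infty(1+\kappa)I\,ds$.

Let $v(r)=(r^2+r^4)e^{-r^2}$. For $x\neq0$, the substitution $r=|x|/s$ gives
$$\int_0^\infty v(x/s)\,ds=\frac{3\sqrt\pi}4|x|,\qquad\int_0^\infty v(x/s)\,\frac{ds}s=1.\tag{8}$$

**Lemma 4.3 (Stability).** Suppose that $A<\infty$. The pair $(\Psi,P)$ is stable whenever
$$P(x)\ge\int_0^\infty\frac{\nu(s)}{1+\kappa(s)}\,ds+\min\Big\{\frac{|x|}2,\ \int_0^\infty\frac{v(x/s)}{1+\kappa(s)}\,ds\Big\}\quad\text{for all }x.\tag{9}$$

By the second identity in (8), a weight proportional to $s$ gives residuals of all sizes the same price. This is what allows us to count wrong targets regardless of their size.

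## 5 Convergence Theory

### 5.1 General Convergence Theory

**Theorem 5.1 (Regret).** Let $\Psi$ be any regularizer with $0\le\Psi\le A$. Suppose that each $P_t$ is $1$-Lipschitz and each pair $(\Psi,P_t)$ is stable. Then for every $\|w^*\|\le1$, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le A+5+\sum_{t=1}^TP_t(e_t)$$
for some numbers $e_t$ with $|e_t|\le\min\{4,\ |f_t(w^*)-\alpha_t|\}$.

*Proof.* Put $e_t=\delta_t-(f_t(w^t)-f_t(w^*))$. The difference in parentheses lies in $[-2,2]$ and clipping is $1$-Lipschitz, which gives the bound on $|e_t|$. We also have $\mathrm{Reg}_T=\sum_t(h_t(w^t)-e_t)$, and convexity gives $h_t(w^*)\le e_t$.

Define $\rho_{T+1}$ by the rule in step 1. Since $F_t+\Psi$ is linear,
$$F_t(\rho_{t+1})-F_t(\rho_t)=\Delta_\Psi(\rho_t,\rho_{t+1})+2\Big(F_t\big(\tfrac{\rho_t+\rho_{t+1}}2\big)-F_t(\rho_t)\Big)\ge\Delta_\Psi(\rho_t,\rho_{t+1})-\frac2T.$$
Adding $\mathbb E_{\rho_{t+1}}[h_t+P_t(h_t)]$ and using (6) gives
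$$F_{t+1}(\rho_{t+1})-F_t(\rho_t)\ge\mathbb E_{\rho_t}h_t-\frac2T=h_t(w^t)-\frac2T.$$
Sum over $t$, and compare $\rho_{T+1}$ with the point mass at some $u\in U$ within $1/T$ of $w^*$. This yields
$$\sum_th_t(w^t)\le A+3+\sum_t\big(h_t(u)+P_t(h_t(u))\big).$$
The map $x\mapsto x+P_t(x)$ is nondecreasing and $2$-Lipschitz, and $h_t(u)\le e_t+1/T$. So the last sum is at most $2+\sum_t(e_t+P_t(e_t))$. ∎

We will use one integral repeatedly. For $-1<c<1$, the substitution $s=r/\sqrt k$ gives
$$\int_0^\infty s^cI(s)\,ds\le k^{(1-c)/2}\int_0^\infty r^c\,\eta(2/r^2)\,dr.\tag{10}$$
The last integral is finite, because $\eta(2/r^2)$ is $O(\log(1/r))$ near zero and $O(r^{-2}\log r)$ at infinity. In particular, $\int_0^\infty I\,ds\lesssim\sqrt d$.

The bound $\mathrm{Reg}_T\le\sqrt T$ is always available from online gradient descent [Zin03], so below we only prove the other term of each minimum.

### 5.2 Convergence with Wrong Targets

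*Proof of the upper bound in Theorem 2.1.* If $T/C<\ell$, the bound $\sqrt T$ suffices. So assume $T/C\ge\ell$. Set
$$\nu_0=\frac C{8T\ell}<\frac14,\qquad\Lambda=\log\big(2\min\{d,1/\nu_0\}\big),\qquad\epsilon=\sqrt{\frac{\Lambda\ell}C}.$$
Let $\sigma(s)$ be $s$ clipped to $[k^{-1/2},1]$, and choose
$$\kappa(s)=\frac{\sigma(s)}\epsilon,\qquad\nu(s)=\nu_0\min\{1,s^{-2}\}.$$

*The penalty.* We have $\int_0^\infty\nu/\kappa\,ds=\epsilon\nu_0(2+\frac12\log k)=:p_0$, and $1/\kappa(s)\le\epsilon(1/s+1)$. By (8), condition (9) holds for the $1$-Lipschitz function
$$P(x)=p_0+\min\{|x|/2,\ \epsilon(1+2|x|)\}.$$
A correct target has $P(e_t)=p_0$, and a wrong one has $P(e_t)\le p_0+9\epsilon$. Moreover, $Tp_0\lesssim\epsilon C$.

*The range.* Since $\eta(x)\le x(1+\log(1+1/x))$, Lemma 4.2 gives
$$I(s)\le\frac2{s^2}\min\Big\{1+\log(1+ks^2),\ \log\Big(1+\frac{\max\{1,s^2\}}{\nu_0}\Big)\Big\}\lesssim\frac{\Lambda+\log\max\{1,s\}}{s^2}.$$
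Using (10) for $s\le k^{-1/2}$ and this estimate elsewhere, we get
$$\int_0^\infty\sigma I\,ds\lesssim1+\Lambda\int_{k^{-1/2}}^1\frac{ds}s+\int_1^\infty\frac{\Lambda+\log s}{s^2}\,ds\lesssim\Lambda\ell.$$
Thus $A\lesssim\sqrt d+\Lambda\ell/\epsilon$.

If the sequence contains $C'$ wrong targets, Theorem 5.1 now gives
$$\mathrm{Reg}_T\lesssim\sqrt d+\frac{\Lambda\ell}\epsilon+\epsilon(C+C').\tag{11}$$
For $C'\le C$ this is $O(\sqrt d+\sqrt{C\ell\Lambda})$. Finally, $1/\nu_0\le8(T/C)^2$, so $\Lambda\le4\log(2\min\{d,T/C\})$. ∎

We can now return to the finite sum problem.

**Corollary 5.2 (Finite sums).** Suppose that $\alpha_i=f_i(w^*)$ for all but $pn$ indices in (1), where $p\in(0,1]$ is known. From $T$ independent uniform samples, using one loss value and one subgradient for each, we can compute $\hat w$ with
$$\mathbb Ef(\hat w)-f(w^*)\lesssim\frac{\sqrt d}T+\sqrt{\frac{p\,\ell\,\log(2\min\{d,1/p\})}T}.$$

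*Proof.* If $1/p<\ell$, use SGD. Otherwise use the parameters above with $C=pT$; the derivation of (11) holds for any real $C\in(0,T]$. Take expectations in (11), using $\mathbb EC'\le pT$. Each $w^t$ is independent of the $t$th sample. By convexity, the average iterate $\hat w$ therefore satisfies $\mathbb Ef(\hat w)-f(w^*)\le\mathbb E\,\mathrm{Reg}_T/T$. ∎

With zero targets, this covers models that interpolate all but a fraction $p$ of the data. The instance of Theorem 3.3 presents its losses in a chosen order, so it does not settle whether the factor $\ell$ is needed under independent sampling.

### 5.3 Convergence with Missing Targets

The logarithm in our lower bound comes from not knowing which targets are wrong.

**Theorem 5.3 (Missing targets).** Suppose that at most $C$ rounds come without a target, where $1\le C\le T$, and all other targets are correct. Then the minimax regret is of order $\min\{\sqrt T,\ \sqrt d+\sqrt C\}$.

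*Proof.* The lower bound follows from Lemma 3.1 as in (4), withholding the targets in the one-dimensional instance.

For the upper bound, let $\epsilon=1/\sqrt C$. Take (7) with $\kappa=\nu=0$, and add the concave function
$$\Phi(\rho)=\frac{1-\|\bar w(\rho)\|^2}{2\epsilon}.$$
By Lemma 4.3, the sum is stable with $P(x)=|x|/2$. It is also stable with the constant penalty $\epsilon$, because
$$\mathbb E_\rho h-\mathbb E_{\rho'}h\le\epsilon+\frac{\|\bar w(\rho)-\bar w(\rho')\|^2}{4\epsilon}=\epsilon+\Delta_\Phi(\rho,\rho').$$
Use the first penalty on rounds with a target. On the other rounds, use the second penalty with $\alpha_t=0$. Theorem 5.1 and (10) give regret $O(\sqrt d+1/\epsilon+\epsilon C)$. ∎

### 5.4 Convergence with Inexact Targets

Counting wrong targets is the endpoint $q=0$ of a family of error measures. For $q=1$, the next theorem has the same form as the small-loss bound of [Sak26b].

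**Theorem 5.4 (Inexact targets).** Let $0<q<2$ and $E>0$. Over instances with $\sum_t|f_t(w^*)-\alpha_t|^q\le E$, the minimax regret is of order
$$\min\big\{\sqrt T,\ \sqrt d+d^{q/4}\sqrt E\big\},$$
with constants that depend only on $q$.

*Proof.* Take $\nu=0$ and $\kappa(s)=s^{1-q}/\epsilon$. We have
$$\int_0^\infty v(x/s)\,s^{q-1}ds=c_q|x|^q,\qquad c_q=\int_0^\infty v(r)\,r^{-q-1}dr<\infty.$$
So $P(x)=\min\{|x|/2,\ c_q\epsilon|x|^q\}$ satisfies (9). It is $1$-Lipschitz, since the second branch has slope at most $q/2$ wherever it is active. By (10), $A=O_q(\sqrt d+d^{q/2}/\epsilon)$. Theorem 5.1 with $\epsilon=d^{q/4}/\sqrt E$ gives the upper bound.

For the lower bound, Lemma 3.1 with $N=1$ gives $\sqrt{\min\{d,T\}/3}$. Let $T'=\min\{T,\ Ed^{q/2}/4\}$. If $T'<d$, we are done. Otherwise apply the lemma with $d'=d$ and $N=\lfloor T'/d\rfloor$. The errors sum to at most $T'(2/\sqrt d)^q\le E$ in $q$th power, and the expected regret is at least $\sqrt{T'/6}$. ∎

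Theorem 2.1 shows that this formula fails at $q=0$, where an additional logarithmic factor in $d$ is necessary.

# Appendix

Section A collects the facts about entropy that we cite, together with two elementary lemmas. Section B proves Lemmas 4.2 and 4.3.

## A Auxiliary Lemmas

We use the following facts about positive trace-one operators on a separable Hilbert space.

**(H1)** The entropy $H$ is concave, unitarily invariant and lower semicontinuous in trace norm. It is at most the Shannon entropy of the diagonal in any orthonormal basis [Weh78]. Lower semicontinuity makes the integrand in (7) measurable.

**(H2)** Let $M,M'$ have finite entropy, and let $E_1,\dots,E_r$ be orthogonal projections that sum to the identity. Put $\pi_i=\operatorname{tr}(E_iM)$ and $\pi_i'=\operatorname{tr}(E_iM')$. Holevo's bound [Hol73; YO93] states that
$$2H\big(\tfrac{M+M'}2\big)-H(M)-H(M')\ge\sum_iD(\pi_i,\pi_i'),$$
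where $D(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}$ and $D(0,0)=0$.

**Lemma A.1.** If $a,b\ge0$ and $|x|\le1/2$, then $x(a-b)\le D(a,b)+4x^2b$.

*Proof.* Assume $a+b>0$. The inequality $(1+r)\log(1+r)+(1-r)\log(1-r)\ge r^2$, with $r=\frac{a-b}{a+b}$, gives $D(a,b)\ge\frac{(a-b)^2}{2(a+b)}$. So for any real $y$,
$$y(a-b)\le D(a,b)+\tfrac12y^2(a+b).$$
Equivalently, $(y-y^2/2)(a-b)\le D(a,b)+y^2b$. Take $y=1-\sqrt{1-2x}$, which satisfies $y-y^2/2=x$ and $|y|\le2|x|$. ∎

**Lemma A.2 (Invariance).** For every orthogonal matrix $O$ and every $c\in\mathbb R^k$, there is a unitary $V$ such that $V\omega_s(u)V^*=\omega_s(Ou+c)$ for all $u\in\mathbb R^k$.

*Proof.* The vectors $\varphi(a)$ span a dense subspace of $\mathcal H$, and
$$\langle\varphi(a),\varphi(a')\rangle=\exp\big(-\tfrac12\|a\|^2-\tfrac12\|a'\|^2+a^*a'\big).$$
For real $c'$, this formula shows that the map $\varphi(a)\mapsto e^{-\mathrm i\langle c',\operatorname{Im}Oa\rangle}\varphi(Oa+c')$ preserves inner products. It therefore extends to a unitary $V$. Take $c'=\sqrt{1+\nu(s)}\,c/s$. The phases cancel in $\varphi\varphi^*$, and $OZ$ has the law of $Z$. ∎

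## B Missing Proofs

When the scale $s$ is fixed, we write $\nu=\nu(s)$.

### B.1 Proof of Lemma 4.2

The coordinates of $Z$ have independent uniform phases, so $\omega_s(0)$ is diagonal. Since $|Z_1|^2$ is a standard exponential variable,
$$\mathbb E\Big[e^{-\nu|Z_1|^2}\frac{(\nu|Z_1|^2)^j}{j!}\Big]=\frac{\nu^j}{(1+\nu)^{j+1}}.$$
The diagonal is thus a product of $k$ geometric distributions with mean $\nu$. By Lemma A.2, every $\omega_s(u)$ has entropy $k\eta(\nu)$. By (H1), $\Psi_s$ is concave and nonnegative.

The diagonal of $\varphi(a)\varphi(a)^*$ is a product of Poisson distributions with means $|a_j|^2$. Hence the diagonal of $M_s(\rho)$ is a distribution on $\mathbb N_0^k$ whose coordinate means sum to at most $k\nu+2/s^2$.

Shannon entropy is subadditive, and the geometric distribution maximizes it for a given mean. Since $\eta$ is concave and increasing, (H1) gives
$$\Psi_s(\rho)\le k\Big[\eta\Big(\nu+\frac2{ks^2}\Big)-\eta(\nu)\Big].$$
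Finally, concavity and $\eta(0)=0$ imply $\eta(\nu+x)-\eta(\nu)\le\min\{\eta(x),\ x\eta'(\nu)\}$, and $\eta'(\nu)=\log(1+1/\nu)$. ∎

### B.2 Proof of Lemma 4.3

Using the extra coordinate, extend $h$ to an affine function on $\mathbb R^k$ with unit gradient. Let $b(r)=r^3e^{-r^2}$.

**Part I. An operator for each scale.** We construct a self-adjoint operator $B$ with finitely many eigenvalues and $\|B\|\le2$ such that, for all $u$,
$$\operatorname{tr}(B\,\omega_s(u))=b(r),\qquad\operatorname{tr}(B^2\omega_s(u))\le4(v(r)+\nu),\qquad r=\frac{h(u)}s.\tag{12}$$
By Lemma A.2, we may assume $h(u)=u_1$.

Put $\theta=\nu/(1+\nu)\le1/5$. Let $B_0$ act only on the first index $\beta_1$. It vanishes for $\beta_1\ge3$, and on $\beta_1\in\{0,1,2\}$ it acts by the matrix
$$\begin{pmatrix}0&-\theta&0\\-\theta&0&1/\sqrt2\\0&1/\sqrt2&0\end{pmatrix}.$$
Its eigenvalues are $0$ and $\pm\sqrt{1/2+\theta^2}$. So $B:=(1+\nu)^{5/2}B_0$ has norm at most $2$.

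With $z=a_1$, direct calculation gives
$$\langle\varphi(a),B_0\varphi(a)\rangle=e^{-|z|^2}\,(|z|^2-2\theta)\operatorname{Re}z$$
and
$$\|B_0\varphi(a)\|^2=e^{-|z|^2}\Big(\big(\tfrac12+\theta^2\big)|z|^2+\big|\tfrac{z^2}2-\theta\big|^2\Big)\le e^{-|z|^2}\Big(|z|^2+\tfrac12|z|^4+2\theta^2\Big).$$

We must average over $z=\sqrt{1+\nu}\,r+\sqrt\nu Z_1$. Completing the square shows that, for any polynomial $G$ in $z$ and $\bar z$,
$$\mathbb E\big[e^{-|z|^2}G(z)\big]=\frac{e^{-r^2}}{1+\nu}\,\mathbb E\,G(\zeta),\qquad\zeta=\mu+\sqrt\theta Z_1,\quad\mu=\frac r{\sqrt{1+\nu}}.$$
The moments we need are
$$\mathbb E[|\zeta|^2\operatorname{Re}\zeta]=\mu^3+2\theta\mu,\qquad\mathbb E|\zeta|^2=\mu^2+\theta,\qquad\mathbb E|\zeta|^4=\mu^4+4\theta\mu^2+2\theta^2.$$
The first gives $\operatorname{tr}(B\,\omega_s(u))=(1+\nu)^{3/2}e^{-r^2}\mu^3=b(r)$. The other two give
$$\operatorname{tr}(B^2\omega_s(u))\le(1+\nu)^4e^{-r^2}\Big((1+2\theta)r^2+\tfrac12r^4+\theta+3\theta^2\Big)\le4(v(r)+\nu),$$
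where we used $(1+\nu)^4\le5/2$ and $\theta\le\min\{\nu,1/5\}$. This proves (12).

**Part II. Summing over scales.** Let $\lambda(s)=200(1+\kappa(s))$. Apply (H2) to $M_s(\rho)$ and $M_s(\rho')$ with the spectral projections of $B$. For each eigenvalue $\xi$ of $B$, apply Lemma A.1 with $x=2\xi/\lambda(s)$, which satisfies $|x|\le1/2$. Summing over the eigenvalues and using (12) gives
$$\frac2{\lambda(s)}\big(\mathbb E_\rho b(h/s)-\mathbb E_{\rho'}b(h/s)\big)\le\Delta_{\Psi_s}(\rho,\rho')+\frac{64}{\lambda(s)^2}\big(\mathbb E_{\rho'}v(h/s)+\nu(s)\big).$$

Multiply by $\lambda(s)$ and integrate over $s$. For every real $x$,
$$2\int_0^\infty b(x/s)\,ds=2x\int_0^\infty re^{-r^2}dr=x.$$
We therefore obtain
$$\mathbb E_\rho h-\mathbb E_{\rho'}h\le\Delta_\Psi(\rho,\rho')+\frac8{25}\,\mathbb E_{\rho'}\int_0^\infty\frac{v(h/s)+\nu(s)}{1+\kappa(s)}\,ds.$$
Since $\frac8{25}\cdot\frac{3\sqrt\pi}4<\frac12$, (8) and (9) show that the last term is at most $\mathbb E_{\rho'}P(h)$. This is (6). ∎
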